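# An Arithmetic Criterion for the Oracle Rate in Single-Channel Personalized Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Convolutional Dictionary Learning (PerCDL) represents each individual's pattern as a time-warped copy of a common atom. With $S$ individuals, $p$ repetitions each and known warps, the atom can be estimated at the oracle rate $1/\sqrt{Sp}$. We determine when this rate survives if the warps and their law are unknown and $p$ is fixed. Our setting is the single-channel PerCDL model with known activations, Gaussian noise of known variance, constant padding of the atom, and a warp law bounded below on a ball. For sine warps of depth $D$ and width $W$, and atoms of length $L\ge3$, the oracle rate is attainable locally around almost every atom if
$$D=1\qquad\text{and}\qquad \#\{1\le w<L:\ \gcd(w,2L)>W\}>W .$$
In every other case it is attainable around no atom, and the local minimax error is at least $S^{-1/2}\exp\{(\log S)^{1/(10L)}\}$. The lower bound persists if any fixed number of moments of the warp law is known.

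## 1 INTRODUCTION

Convolutional dictionary learning describes a time series by short patterns, called *atoms*, that recur at different positions. Roques et al. (2025) introduced PerCDL to account for differences between individuals in physiological signals such as gait. Each individual's atom is obtained by evaluating a smooth interpolant of a common atom at warped times. The warp is a composition of $D$ layers with $W$ sine terms each (Celledoni et al., 2023).

The main guarantee of Roques et al. is a rate $1/\sqrt{Sp}$ for the common atom. It is proved for bounded $p$, with the warp of every individual given. They suggest that estimated warps could replace the true ones under further conditions. However, an individual's warp cannot be estimated consistently when $p$ is bounded, so it is unclear whether any method can keep the rate.

We settle this question locally for a single channel and generic atoms, in the setting of Section 2. The answer is independent of the noise level and of the interpolation bandwidth. It depends on the depth, and on how the width compares with the divisors of $2L$.

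- For every $D\ge2$, we prove a local minimax lower bound that exceeds the oracle rate by more than any power of $\log S$ (Theorem 1). Two warp parameters are enough, however long the atom is.
- For $D=1$, the same bound holds when the sampled sines satisfy at most $W$ independent integer relations. This includes every prime $L$ when $W\ge2$.
- In all remaining cases, we construct an estimator that attains the oracle rate near almost every atom, even for $p=1$ (Theorem 2).
- When $2\le DW\le L-2$, the lower bound already holds in local models where the atom is identifiable (Proposition 1).

## 2 PERSONALIZED CDL WITH UNKNOWN WARPS

**Notations.** We write $[l]=\{1,\dots,l\}$ and $\mathbb N=\{0,1,\dots\}$. Throughout, $L\ge3$, $n=L-1$, $t_i=i/L$ and $M=DW$. For an integer vector $k$, we set $|k|=\sum_i|k_i|$ and $z^k=\prod_iz_i^{k_i}$. "Almost every" refers to Lebesgue measure.

### 2.1 Transformation Function

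For $a=(a^d_w)\in\mathbb R^M$, the warp is $\psi_a=\psi_{D,a}\circ\dots\circ\psi_{1,a}$, where
$$\psi_{d,a}=\mathrm{Id}+\sum_{w=1}^Wa^d_wb_w,\qquad b_w(t)=\frac{\sin(w\pi t)}{w\pi}.$$
The admissible set is $\Theta=\{a:\sum_w|a^d_w|\le1\text{ for all }d\}$. An atom $\phi\in\mathbb R^L$ is interpolated with a fixed bandwidth $\sigma>0$:
$$\tilde\phi(u)=\sum_{l=1}^Lw_l(u)\big[\phi_l+(Lu-l)(\phi_{l+1}-\phi_l)\big],\qquad w_l(u)=\frac{e^{-(u-t_l)^2/(2\sigma^2)}}{\sum_{l'}e^{-(u-t_{l'})^2/(2\sigma^2)}}.$$
This is the normalization in the appendix of Roques et al. They leave $\phi_{L+1}$ unspecified, and we use constant padding, $\phi_{L+1}=\phi_L$. The personalized atom is
$$F_\phi(a)=\big(\tilde\phi(\psi_a(t_i))\big)_{i\in[L]}.$$
It is linear in $\phi$ and defined for all $a\in\mathbb R^M$. Its last coordinate is $\tilde\phi(1)$ for every $a$.

### 2.2 Theoretical Guarantees and Their Limits

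**Theoretical Setup.** As in the analysis of Roques et al., the activations are known and the patterns do not overlap. We observe
$$y^s[j]=F_\phi(a^s)+\epsilon^s[j],\qquad s\in[S],\ j\in[p],$$
where the $a^s\sim\mathcal P$ and $\epsilon^s[j]\sim\mathcal N(0,\tau^2I_L)$ are all independent. The noise level $\tau>0$ is known, while $\phi$, $\mathcal P$ and the $a^s$ are not. Fix an open ball $\mathcal B\subset\Theta$ and a number $0<\beta\le1/(2\,\mathrm{Leb}(\mathcal B))$.

**H1.** *$\mathcal P$ is a probability measure on $\Theta$, and $\mathcal P\ge\beta\,\mathrm{Leb}$ on $\mathcal B$.*

Under **H1**, the known-warp theorem of Roques et al. applies (Section A.1). Without the warps, the relevant object is the lattice
$$\mathcal R=\Big\{k\in\mathbb Z^n:\ \sum_{i=1}^nk_i\sin(w\pi t_i)=0\text{ for all }w\in[W]\Big\}.$$

**Lemma 1.** *The rank of $\mathcal R$ is $\nu=\#\{w\in[L-1]:\gcd(w,2L)>W\}$.*

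**Case 1: Deep warps, or few relations.** Send the last-layer weights to infinity along a suitable line, far outside $\Theta$. The first $n$ samples then converge to $\phi_L$ at exponential speeds. If these speeds are rationally independent, no nonzero entire function of those samples can vanish on the personalized atoms. Under Gaussian noise, the mean of an estimating function is an entire function of the clean signal, so this obstructs estimation. The following theorem quantifies the obstruction and allows up to $W$ relations.

**Theorem 1.** *Assume $D\ge2$ or $\nu\le W$. Fix $p\ge1$, $q\in\mathbb N$, a law $\mathcal P$ satisfying **H1**, an atom $\phi$ with $\phi_{L-1}\ne\phi_L$, and $h\in\mathbb R^L$ with $\tilde h(1)=0$. Let*
$$\delta_S=S^{-1/2}\exp\{(\log S)^{1/(10L)}\}.$$
*For all large $S$, there are probability measures $\mathcal P_S$ such that:*

1. *$|d\mathcal P_S/d\mathcal P-1|\le S^{-1/4}$, and $\mathcal P_S$ has the same moments as $\mathcal P$ up to order $q$;*
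2. *the total variation distance between the laws of the whole dataset under $(\phi,\mathcal P)$ and under $(\phi+\delta_Sh,\mathcal P_S)$ tends to $0$.*

Take $\|h\|=2$. Every estimator then errs by at least $\delta_S$, with probability at least $1/2-o(1)$, under one of the two models. Another choice of $h$ gives the same conclusion for any linear functional of the atom that is not a multiple of the unwarped sample $\tilde\phi(1)$. Unequal counts $p_s\le p$ are covered by discarding observations.

The usual centering constraint $\mathbb E\,a^s=0$ does not help, by part 1. The next result shows that the bound is also not explained by a lack of identifiability.

**Proposition 1.** *Assume $2\le DW\le L-2$. For almost every $\phi_0$ and almost every $a_0\in\Theta$, there are balls $\mathcal U$ around $\phi_0$ and $\mathcal B\subset\Theta$ around $a_0$ with the following property. If $\phi\in\mathcal U$, and $\mathcal P$ is carried by $\mathcal B$ with a positive density, then the law of $y^1[1]$ determines $\phi$.*

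Both hypotheses of Theorem 1 can be chosen inside this identifiable model.

**Case 2: One layer and many relations.** Here the personalized atoms satisfy polynomial equations that do not involve the warp. We show that these equations detect every small change of a generic atom.

**Theorem 2.** *Assume $D=1$ and $\nu>W$. For almost every $\phi_0$, there are a closed ball $\mathcal U$ around $\phi_0$, a constant $C$ and estimators $\hat\phi$, depending on $\mathcal U$, such that*
$$\mathbb P\Big(\|\hat\phi-\phi\|>\frac z{\sqrt{Sp}}\Big)\le\frac C{z^2}+\frac CS$$
*for all $S,p\ge1$, all $z>0$, all $\phi\in\mathcal U$ and all $\mathcal P$ satisfying **H1**.*

For fixed $p$, say that the oracle rate is *attainable near* $\phi_0$ if some ball $\mathcal U$ around $\phi_0$ and some estimators satisfy
$$\lim_{z\to\infty}\limsup_{S\to\infty}\ \sup_{\phi\in\mathcal U,\ \mathcal P\text{ satisfying }\mathbf{H1}}\mathbb P\big(\sqrt{Sp}\,\|\hat\phi-\phi\|>z\big)=0.$$

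**Corollary 1.** *If $D=1$ and $\nu>W$, the oracle rate is attainable near almost every atom. Otherwise, it is attainable near no atom.*

The first statement is Theorem 2. For the second, apply Theorem 1 with $\mathcal P$ uniform on $\mathcal B$, at an interior point of $\mathcal U$ with $\phi_{L-1}\ne\phi_L$. The remaining proofs are in Appendix A.

## 3 EXAMPLES

**Deep warps.** The gait experiment of Roques et al. uses one channel and $(D,W,L)=(4,15,100)$. Their synthetic experiments use $(3,10,50)$. Both architectures fall under Theorem 1 and Proposition 1.

**One layer.** Since $\nu$ is nonincreasing in $W$, the oracle rate is attainable exactly up to a critical width.

| Atom length $L$ | 99 | 100 | 101 | 120 | 128 |
|---|---|---|---|---|---|
| Largest $W$ with $\nu>W$ | 10 | 9 | 1 | 14 | 7 |

For example, with two sine terms, the rate is attainable for generic atoms of 100 samples and is lost for atoms of 101 samples.

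**Other paddings.** The proof of Theorem 1 uses the identity $\phi_{L+1}=\phi_L$ only at the base atom. For any linear padding rule, such as zero or periodic padding, the theorem therefore holds at all atoms with $\phi_{L+1}=\phi_L\ne\phi_{L-1}$.

## 4 DISCUSSION

### 4.1 Related Works

Unknown warps are incidental parameters in the sense of Neyman and Scott (1948). For deformable curves, Bigot and Charlier (2011) prove lower bounds for the deformation parameters. Bontemps and Gadat (2013) prove lower bounds for nonparametric templates under shifts of unknown law, by adjusting that law. Theorem 1 also adjusts the law, but its template and its warps are both finite-dimensional. Bonhomme et al. (2024) recover parametric rates by higher-order orthogonalization when the number of repetitions grows, a regime that Theorem 1 does not address.

For a fixed number of repetitions, the link between root-$S$ estimation and moment conditions free of individual effects is classical (Chamberlain, 2010; Bonhomme, 2012). Argañaraz and Escanciano (2026) give general criteria, and use Gaussian analyticity to exclude regular estimation of nonanalytic functionals of a latent law. In our model every ingredient is analytic, and the difficulty is to decide whether a moment condition exists. Butucea and Taupin (2008) obtain upper bounds, and sufficient conditions for the parametric rate, in nonlinear errors-in-variables regression. We know of no earlier lower bound for the PerCDL atom, and of no earlier divisibility criterion for a template estimation rate.

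Several tools are borrowed. That the image of an analytic map can lie in no analytic hypersurface goes back to Osgood (1916). Recovering an exponential polynomial from equally spaced values is the classical device of Prony and Turán. Least favorable perturbations are obtained by convex duality, as in Polyanskiy and Wu (2019). The estimator of Theorem 2 uses the standard Gaussian bias correction for polynomials (Stefanski, 1989), which Usevich and Markovsky (2016) apply to algebraic hypersurfaces.

### 4.2 Conclusion

In the single-channel model of Section 2, the known-warp assumption can be removed at no cost in rate, locally and generically, exactly when $D=1$ and $\nu>W$.

Two limitations remain. The extra factor in Theorem 1 diverges very slowly and we do not prove a matching upper bound, so the exact minimax rate in Case 1 is open. The estimator of Theorem 2 is local and uses polynomials of possibly high degree, so it establishes attainability without providing a practical algorithm.

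## References

- Argañaraz, F. and Escanciano, J. C. (2026). When is Neyman-orthogonal inference feasible? Existence and relevance. arXiv:2303.11418.
- Bigot, J. and Charlier, B. (2011). On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.* 5.
- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- Bontemps, D. and Gadat, S. (2013). Bayesian methods in the shape invariant model (II). arXiv:1302.2044.
- Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44.
- Celledoni, E., Glöckner, H., Riseth, J. N. and Schmeding, A. (2023). Deep neural networks on diffeomorphism groups for optimal shape reparametrization. *BIT Numer. Math.* 63.
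- Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.
- Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry.* Springer.
- Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Osgood, W. F. (1916). On functions of several complex variables. *Trans. Amer. Math. Soc.* 17.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- Roques, A., Gruffaz, S., Kim, K., Durmus, A. O. and Oudre, L. (2025). Personalized convolutional dictionary learning of physiological time series. *AISTATS*. arXiv:2503.07687.
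- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Usevich, K. and Markovsky, I. (2016). Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra Appl.* 502.

## A COMPLETE PROOFS

Positive constants $c,C$ may change from line to line. They depend only on the model and on the objects fixed in the statement being proved.

### A.1 Preliminaries

**The interpolant.** Set $\kappa=1/(L\sigma^2)$, $\gamma_j=e^{-j^2/(2L^2\sigma^2)}$, $Z(x)=\sum_{j=0}^n\gamma_jx^j$ and $d_j=\phi_{L-j+1}-\phi_{L-j}$. With $r=\kappa(u-1)$, we have $w_{L-j}(u)=\gamma_je^{-jr}/Z(e^{-r})$. Hence $\tilde\phi(u)=\Phi_\phi(r,e^{-r})$, where
$$\Phi_\phi(r,x)=\phi_L+A_\phi(x)+rB_\phi(x),$$
$$A_\phi(x)=\frac{\sum_{j=2}^n\gamma_j(\phi_{L-j}+jd_j-\phi_L)x^j}{Z(x)},\qquad B_\phi(x)=\frac L\kappa\,\frac{\sum_{j=1}^n\gamma_jd_jx^j}{Z(x)}.$$
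As $x\to0$,
$$A_\phi(x)=O(x^2),\qquad B_\phi(x)=c_\phi x+O(x^2),\qquad c_\phi=\tfrac L\kappa\gamma_1(\phi_L-\phi_{L-1}).\tag{1}$$

If $\Phi_h\equiv0$, then $h_L=0$ and all differences of $h$ vanish, so $h=0$. The functions $r$ and $e^{-r}$ are algebraically independent, so $\tilde h$ vanishes on an interval only if $h=0$. Under **H1**, it follows that $\int\|F_h\|^2d\mathcal P>0$ for $h\ne0$. This is the nondegeneracy assumption of Roques et al.

Fix a complex root $x_0$ of $Z$, which is nonzero. Call $\phi$ *regular* if $c_\phi\ne0$ and the numerator of $B_\phi$ does not vanish at $x_0$. Almost every atom is regular. For a regular atom:

**(P)** The pole of $xB_\phi'(x)$ at $x_0$ has higher order than that of any $A_h$ or $B_h$.

We write $r_i(a)=\kappa(\psi_a(t_i)-1)$ for $i\in[n]$. These numbers are negative on $\mathcal B$. We also set $\mathbf b_i=(b_w(t_i))_{w\in[W]}$, so that $r_i(a)=\kappa(t_i-1+a\cdot\mathbf b_i)$ when $D=1$.

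**Proof of Lemma 1.** Let $\varpi=e^{\mathrm i\pi/L}$ and $\hat k(w)=\sum_ik_i(\varpi^{wi}-\varpi^{-wi})$. The roots of unity $\varpi^w$ and $\varpi^{\gcd(w,2L)}$ have the same order. For rational $k$, the numbers $\hat k(w)$ and $\hat k(\gcd(w,2L))$ are therefore Galois conjugates. So $\mathcal R$ is the set of integer solutions of
$$\hat k(w)=0\quad\text{for all }w\in\mathbb Z\text{ with }\gcd(w,2L)\le W.$$
The Galois group permutes these equations, so their complex solution space has a rational basis. Since $\hat k$ is odd and $2L$-periodic, it suffices to keep the $n-\nu$ equations with $w\in[n]$. These are independent by orthogonality of the discrete sine vectors. ∎

**Lemma 2.** *Let $D=1$ and $W\le n$. Let $E\subset\mathbb R^n$ be a subspace, and set $\mathcal J_a(\rho)=\sum_i\rho_i\mathbf b_i/r_i(a)$ for $\rho\in E$.*

*(a) If $\dim E\le W$, then $\mathcal J_a$ is injective for almost every $a\in\mathbb R^W$.*

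*(b) If $\dim E>W$ and $\ell$ is a nonzero linear form on $E$, then $(\mathcal J_a,\ell):E\to\mathbb R^{W+1}$ is onto for almost every $a$.*

*Proof.* Any $W$ of the vectors $\mathbf b_i$ are independent, because $\sin(w\pi t)/\sin(\pi t)$ is a polynomial of degree $w-1$ in $\cos(\pi t)$.

Also, at most $W$ of the $r_i(a)$ vanish at any $a\in\mathbb R^W$. Otherwise $\psi_a-1$ would have $W+2$ zeros in $(0,1]$, counting $t=1$. Its derivative would then have $W+1$ zeros in $(0,1)$. This is impossible, since $1+\sum_wa_w\cos(w\pi t)$ is a nonzero polynomial of degree at most $W$ in $\cos(\pi t)$.

The coordinate forms span the dual of $E$. We can thus choose $I\subset[n]$ of size $W$ such that $\rho\mapsto\rho_I$ is injective in case (a), or $\rho\mapsto(\rho_I,\ell(\rho))$ is onto in case (b). Let $a(\varepsilon)$ solve $r_i(a)=\varepsilon$ for $i\in I$. As $\varepsilon\to0$, the other $r_i$ have nonzero limits, so
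$$\varepsilon\,\mathcal J_{a(\varepsilon)}(\rho)\to\sum_{i\in I}\rho_i\mathbf b_i.$$
The required rank is therefore reached at some $a$. The minors are rational in $a$, so it is reached almost everywhere. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Choice of a line of warps

**Lemma 3.** *Assume $D\ge2$ or $\nu\le W$, and set $\zeta_i(a)=r_i(a)e^{-r_i(a)}$. There are a nonempty compact set $K\subset\mathcal B$ and vectors $\mathbf e\in\mathbb R^M$, $\omega\in[1,\infty)^n$ such that:*

*(i) $r(a+\xi\mathbf e)=r(a)+\xi\omega$ for all $a\in K$ and $\xi\in\mathbb R$;*

*(ii) every $k\in\mathbb Z^n$ satisfies $k\cdot\omega=0$ or $|k\cdot\omega|\ge e^{-C|k|}$;*

*(iii) for all $\lambda>0$ and all reals $g_k$ indexed by $\{k\in\mathbb N^n:k\cdot\omega=\lambda\}$,*
$$\max_k|g_k|\le e^{C\lambda}\sup_{a\in K}\Big|\sum_kg_k\zeta(a)^k\Big|.$$

*Proof.* It suffices to find $\omega$ with positive entries and rescale $\mathbf e$. After rescaling, $|k|\le k\cdot\omega$ for $k\in\mathbb N^n$.

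*Depth $D\ge2$.* Let $v_i(a)$ be the image of $t_i$ under the first $D-1$ layers, and let $f_i(a)=\sin(\pi v_i(a))$. These functions are analytic, and positive on $\mathcal B$.

We claim that $1,f_1,\dots,f_n$ are linearly independent. Set $a^1_1=\alpha$ and all other weights to zero, so that $f_i=\sin(\pi t_i+\alpha\sin\pi t_i)$. The frequencies $\sin\pi t_i$ are positive and coincide only for pairs $\{i,L-i\}$. For such a pair with $t_i\ne1/2$, the two functions are $\sin(\pi t_i\pm\alpha\sin\pi t_i)$, which are independent. This proves the claim on $\mathbb R^M$, and hence on $\mathcal B$ by analyticity.

We now use the theorem of Kleinbock and Margulis (1998): if real-analytic functions $f_1,\dots,f_n$ on a domain are linearly independent together with $1$, then for almost every $a$, the inequality $|k\cdot f(a)|\le|k|^{-n-1}$ has finitely many nonzero integer solutions. For such an $a$, no nonzero $k$ satisfies $k\cdot f(a)=0$, since its multiples would all be solutions.

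Take such an $a\in\mathcal B$, set $K=\{a\}$, and let $\mathbf e$ point along the weight $a^D_1$. Then $\omega$ is proportional to $f(a)$, so (i) and (ii) hold. Each level $\lambda$ contains at most one $k$, and all $\zeta_i(a)$ are nonzero, which gives (iii).

*Depth $D=1$.* Property (i) holds with $\omega_i=\kappa\,\mathbf e\cdot\mathbf b_i$. These entries are positive for $\mathbf e$ in a small ball around $(1,0,\dots,0)$.

If $k\notin\mathcal R$, some $\hat k(w)$ with $w\in[W]$ is a nonzero algebraic integer. It has at most $L$ conjugates, each of modulus at most $2|k|$, so $|\hat k(w)|\ge(2|k|)^{-L}$. The vectors $\mathbf e$ in the ball with $|k\cdot\omega|\le e^{-|k|}$ therefore have measure at most $C|k|^Le^{-|k|}$, and those with $k\cdot\omega=0$ have measure zero. By the Borel–Cantelli lemma, we can choose $\mathbf e$ so that (ii) holds, and $k\cdot\omega=0$ exactly when $k\in\mathcal R$.

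If $\nu=0$, then (iii) follows as before. Otherwise $W<n$. Take a basis $\rho^{(1)},\dots,\rho^{(\nu)}$ of $\mathcal R$ and set $\vartheta_j=\zeta^{\rho^{(j)}}$. Since $\sum_i\rho^{(j)}_i\mathbf b_i=0$,
$$\nabla_a\log|\vartheta_j|=\kappa\,\mathcal J_a(\rho^{(j)}).$$
By Lemma 2(a), $\vartheta$ is a submersion at some point of $\mathcal B$. Let $K$ be a small closed ball around that point, so that $\vartheta(K)$ contains a cube of $\mathbb R^\nu$.

Two indices of level $\lambda$ differ by an integer combination of the $\rho^{(j)}$ with coefficients $O(\lambda)$. The sum in (iii) is thus a factor of modulus at least $e^{-C\lambda}$, times a polynomial in $\vartheta$ of degree $O(\lambda)$ whose coefficients are the $g_k$. The coefficients of a polynomial of degree $d$ are at most $e^{C(d+1)}$ times its supremum on a fixed cube, as one sees by expanding in Chebyshev polynomials. This gives (iii). ∎

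#### A.2.2 Entire functions that are small on the personalized atoms

**Lemma 4.** *Fix $\phi,\mathcal P,q$ under the assumptions of Theorem 1. Let $\mathcal G$ be a family of entire functions on $\mathbb C^L$ that are real on $\mathbb R^L$ and uniformly bounded on compact sets. The following holds for all large $N$. If $G\in\mathcal G$ and a real polynomial $\Pi(a)$ of degree at most $q$ satisfy*
$$\|G\circ F_\phi-\Pi\|_{L^1(\mathcal P)}\le e^{-N},$$
*then $|\partial_iG(F_\phi(a))|\le C\exp(-N^{1/(9L)})$ for all $i\in[n]$ and $a\in\Theta$.*

*Proof.* Take $K,\mathbf e,\omega$ from Lemma 3, and set
$$f=G\circ F_\phi-\Pi,\qquad m=\lfloor N^{1/(9L)}\rfloor,\qquad T=m^{2L+2}.$$
All bounds below are uniform in $G$, $\Pi$ and $a\in K$.

*Step 1: propagation along the line.* By **H1**, $\Pi$ is bounded in $L^1(\mathcal B)$, so its coefficients are bounded. Thus $f$ is bounded and $C$-Lipschitz on $\mathcal B$, and the hypothesis gives $\sup_{\mathcal B}|f|\le Ce^{-N/(M+1)}$. Choose $\xi_0>0$ with $K+[0,\xi_0]\mathbf e\subset\mathcal B$.

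For a large constant $\xi_1>\xi_0$, equation (1) shows that $\xi\mapsto F_\phi(a+\xi\mathbf e)$ is holomorphic and bounded on the sector $\Sigma=\{|\arg(\xi-\xi_1)|<\pi/4\}$. Since $Z>0$ on $[0,\infty)$, the same is true on a thin open rectangle around $[-1,\xi_1+2]$. On the union $\Omega$ of these two sets, $f(a+\xi\mathbf e)/(\xi+2)^q$ is holomorphic and bounded.

Let $\mathrm{hm}$ be the harmonic measure of $[0,\xi_0]$ in $\Omega\setminus[0,\xi_0]$. The two-constants theorem (Ransford, 1995) says that a holomorphic function bounded by $C$ on $\Omega$, and by $C\varepsilon$ on $[0,\xi_0]$, is bounded by $C\varepsilon^{\mathrm{hm}(\xi)}$ at $\xi$.

The function $\mathrm{hm}$ is positive and harmonic on $\Sigma$, which $(\xi-\xi_1)^2$ maps onto a half-plane. Harnack's inequality therefore gives $\mathrm{hm}(\xi)\ge c/\xi^2$ for real $\xi\ge\xi_1+1$. Since $N\ge m^{9L}$, $mT^3=m^{6L+7}$ and $L\ge3$, we obtain
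$$|f(a+\xi\mathbf e)|\le CT^qe^{-cN/T^2}\le e^{-2mT},\qquad T\le\xi\le2T.\tag{2}$$

*Step 2: expansion at infinity.* Write
$$G(\phi_L+z_1,\dots,\phi_L+z_n,\tilde\phi(1))=\sum_{l\in\mathbb N^n}g_lz^l.$$
Cauchy's estimates give $\sum_l|g_l|R^{|l|}\le C_R$ for every $R>0$.

Let $P_{k,l}(r)$ be the coefficient of $x^k$ in $\prod_i(\Phi_\phi(r_i,x_i)-\phi_L)^{l_i}$. It is a polynomial in $r$ of degree at most $|l|$. By (1), it vanishes unless $l\le k$ coordinatewise, and
$$P_{k,k}(r)=c_\phi^{|k|}r^k,\qquad P_{k,0}=0\ \text{ for }k\ne0,\qquad|P_{k,l}(r)|\le\big(C(1+\|r\|)\big)^{|k|}.\tag{3}$$
The last bound is Cauchy's estimate on the polydisc $|x_i|\le1/(C(1+\|r\|))$, on which $|\Phi_\phi-\phi_L|\le1$.

Put $P_k=\sum_{l\le k}g_lP_{k,l}$ and $r=r(a)$. For large real $\xi$,
$$G(F_\phi(a+\xi\mathbf e))=\sum_kP_k(r+\xi\omega)\,e^{-k\cdot r}e^{-\xi k\cdot\omega},$$
and the $k$th term is at most $C(C\xi e^{-\xi})^{k\cdot\omega}$ in modulus. Since $\sum_k2^{-k\cdot\omega}<\infty$, the terms with $k\cdot\omega>m+1$ contribute at most $C(2C\xi e^{-\xi})^{m+1}$.

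Let $\Lambda=\{k\cdot\omega:k\in\mathbb N^n\}\cap[0,m+1]$. Define $Q_0(\xi)=g_0-\Pi(a+\xi\mathbf e)$ and, for positive $\lambda\in\Lambda$,
$$Q_\lambda(\xi)=\sum_{k\cdot\omega=\lambda}P_k(r+\xi\omega)e^{-k\cdot r}.$$
These polynomials have degree at most $m+1$. By (2) and the tail bound, the function $f_m(\xi)=\sum_{\lambda\in\Lambda}Q_\lambda(\xi)e^{-\lambda\xi}$ satisfies
$$|f_m(\xi)|\le e^{-(m+1)T+Cm^2},\qquad T\le\xi\le2T.\tag{4}$$

*Step 3: separating the exponentials.* Let $J_m=(m+2)|\Lambda|$, so that $J_m\le(m+2)^L\le T$. Define coefficients $\alpha_{\lambda,d}$ by the polynomial identity
$$e^{-\lambda T}Q_\lambda(T+y)=\sum_{d=0}^{m+1}\alpha_{\lambda,d}\binom yde^{\lambda d}.\tag{5}$$
Then
$$f_m(T+j)=\sum_{\lambda,d}\alpha_{\lambda,d}\binom jde^{-\lambda(j-d)},\qquad0\le j<J_m.$$
This is a confluent Vandermonde system. Its entries are at most $2^{J_m}$, and its determinant has modulus
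$$\prod_{\lambda<\lambda'}|e^{-\lambda}-e^{-\lambda'}|^{(m+2)^2}\ge e^{-CmJ_m^2}$$
by Lemma 3(ii). Cramer's rule and (4) give $|\alpha_{\lambda,d}|\le e^{-(m+1)T+Cm^{2L+1}}$. Set $y=-T$ in (5) and use $|\binom{-T}d|\le T^d$. For $0<\lambda\le m$, this yields
$$|Q_\lambda(0)|\le e^{-T+Cm^{2L+1}}\le e^{-T/2}.\tag{6}$$

*Step 4: recovering the Taylor coefficients.* By (3), for these $\lambda$ and all $a\in K$,
$$\Big|Q_\lambda(0)-\sum_{k\cdot\omega=\lambda}g_kc_\phi^{|k|}\zeta(a)^k\Big|\le e^{Cm}\max_{0<l\cdot\omega<\lambda}|g_l|,$$
where an empty maximum is zero. Since $c_\phi\ne0$, equation (6) and Lemma 3(iii) give
$$\max_{k\cdot\omega=\lambda}|g_k|\le e^{Cm}\Big(e^{-T/2}+\max_{0<l\cdot\omega<\lambda}|g_l|\Big).$$
There are at most $(m+1)^n$ such levels. By induction, $|g_k|\le e^{Cm^L-T/2}\le e^{-T/4}$ whenever $0<k\cdot\omega\le m$.

Finally, let $R\ge1$ bound $|F_\phi(a)_i-\phi_L|$ on $\Theta$. For $i\in[n]$ and $a\in\Theta$,
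$$|\partial_iG(F_\phi(a))|\le\sum_k|k|R^{|k|}|g_k|\le e^{Cm-T/4}+e^{-m}\sum_k|k|R^{|k|}e^{k\cdot\omega}|g_k|\le Ce^{-m}.\qquad∎$$

#### A.2.3 Construction of the alternative

The individual averages $\bar y^s$ are sufficient. Let $\varphi_z$ be the density of $\mathcal N(z,\tau^2I_L/p)$, extended analytically to $z\in\mathbb C^L$. Under $(\phi,\mathcal P)$, each average has density $\mu_0=\int\varphi_{F_\phi(a)}\,d\mathcal P(a)$. Let $\mathcal H$ be the real Hilbert space with inner product $\langle g,g'\rangle=\int gg'/\mu_0$.

For $z$ in a compact subset of $\mathbb C^L$,
$$\mu_0(y)\ge c\varphi_0(y)e^{-C\|y\|},\qquad|\varphi_z(y)|\le C\varphi_0(y)e^{C\|y\|}.$$
Hence the functions $G_g(z)=\int g\varphi_z/\mu_0$, for $\|g\|_{\mathcal H}\le1$, form a family to which Lemma 4 applies. By Cauchy's estimates, the first two derivatives of $z\mapsto\varphi_z$ are also locally bounded in $\mathcal H$. Define
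$$\dot\mu=\int F_h(a)\cdot\nabla_z\varphi_z\big|_{z=F_\phi(a)}\,d\mathcal P(a),\qquad\mathcal A\eta=\int\varphi_{F_\phi(a)}\,\eta(a)\,d\mathcal P(a).$$

Take $N=\frac18\log S$ and $R_N=e^N\|\dot\mu\|_{\mathcal H}$. Let $\mathcal W$ be the set of functions $\eta$ with $\|\eta\|_\infty\le R_N$ and $\int\eta\Pi\,d\mathcal P=0$ for all polynomials $\Pi$ of degree at most $q$. This set is convex and symmetric. The dual formula for the distance to a convex set, followed by $L^1$–$L^\infty$ duality, gives
$$\inf_{\eta\in\mathcal W}\|\dot\mu+\mathcal A\eta\|_{\mathcal H}=\sup_{\|g\|_{\mathcal H}\le1}\Big\{\langle g,\dot\mu\rangle-R_N\min_\Pi\|G_g\circ F_\phi-\Pi\|_{L^1(\mathcal P)}\Big\}.$$
If the minimum exceeds $e^{-N}$, the expression in braces is nonpositive. Otherwise Lemma 4 applies. The last coordinate of $F_h$ is $\tilde h(1)=0$, so
$$\langle g,\dot\mu\rangle=\sum_{i=1}^n\int\partial_iG_g(F_\phi(a))\,F_h(a)_i\,d\mathcal P(a)\le C\exp(-N^{1/(9L)}).$$
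Thus some $\eta\in\mathcal W$ satisfies $\|\dot\mu+\mathcal A\eta\|_{\mathcal H}\le C\exp(-N^{1/(9L)})$.

Set $\mathcal P_S=(1+\delta_S\eta)\mathcal P$. Since $\delta_SR_N\le S^{-3/8+o(1)}$, this is a probability measure satisfying part 1 for large $S$. Let $\mu_1$ be the density of an average under $(\phi+\delta_Sh,\mathcal P_S)$. Taylor's formula in $\mathcal H$ gives
$$\|\mu_1-\mu_0\|_{\mathcal H}\le C\delta_S\exp(-N^{1/(9L)})+C\delta_S^2(1+R_N)=o(S^{-1/2}).$$
The square of the left side is $\chi^2(\mu_1\|\mu_0)$. The $\chi^2$ divergence between the $S$-fold products is therefore $(1+o(1/S))^S-1$, which tends to $0$. This proves part 2. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Polynomial equations

If $W\ge2$, let $J=[n]$. If $W=1$, the condition $\nu>1$ forces $L\ge5$, and we let $J=\{1,2,L-2,L-1\}$. Only the coordinates in $J$ are used below.

Let $\mathcal R_J$ be the lattice of relations supported in $J$, and let $E\subset\mathbb R^J$ be its span. When $W=1$, the ratio $\sin(2\pi/L)/\sin(\pi/L)=2\cos(\pi/L)$ is an algebraic integer in $(1,2)$, hence irrational. In that case $E=\{\rho:\rho_{L-i}=-\rho_i\}$ has dimension two. So $\dim E>W$ in all cases.

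We now let the two arguments of $\Phi_\phi$ vary separately. For $a\in\mathbb R^W$ and $v\in E^\perp$, define
$$Y_i(\phi,a,v)=\Phi_\phi(r_i(a),x_i(v)),\qquad x_i(v)=e^{-r_i(0)-v_i},\qquad i\in J.$$
The choice $v_i=\kappa\,a\cdot\mathbf b_i$ belongs to $E^\perp$ and gives back $F_\phi(a)$.

The space $E^\perp$ has an integer basis. If $\theta_j$ are the coordinates of $v$ in this basis, then $(\phi,Y)$ is a rational function of $(\phi,a,(e^{\theta_j})_j)$. Let $G_1,\dots,G_{j_0}\in\mathbb R[\phi,y]$ generate the prime ideal of polynomials vanishing on its image. In particular, $G_j(\phi,F_\phi(a))=0$ for all $\phi$ and $a$.

We use two standard facts in characteristic zero (Eisenbud, 1995, Chapter 16). The generic rank of the differential of a rational map is the dimension of its image. The generic rank of the Jacobian of generators of a prime ideal, on its variety, is the codimension of that ideal. Together with Fubini's theorem, they show that almost every $\phi_0$ has the following property.

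**(J)** For almost every $(a,v)$, the gradients $\nabla G_j(\phi_0,Y(\phi_0,a,v))$ span the orthogonal complement of the range of the differential of $(\phi,a,v)\mapsto(\phi,Y)$ at $(\phi_0,a,v)$.

**Lemma 5.** *Let $\phi_0$ be regular and satisfy (J). If $h\cdot\nabla_\phi G_j(\phi_0,F_{\phi_0}(a))=0$ for all $j$ and all $a\in\mathcal B$, then $h=0$.*

Here $\nabla_\phi$ is the partial gradient in the first argument.

*Proof.* Write $\Phi=\Phi_{\phi_0}$.

*Step 1: extension to all $(a,v)$.* After multiplication by a power of $\prod_iZ(x_i)$, the function $h\cdot\nabla_\phi G_j(\phi_0,Y(\phi_0,a,v))$ becomes a finite sum $\sum_kQ_k(a)e^{-k\cdot v}$. Here the $Q_k$ are polynomials, and $k$ runs over distinct classes modulo $\mathcal R_J$. Substituting $v_i=\kappa\,a\cdot\mathbf b_i$ turns distinct classes into exponentials of distinct linear forms in $a$. Such exponentials are independent over the polynomials, so every $Q_k$ is zero. The function therefore vanishes for all $(a,v)$.

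*Step 2: a rank condition.* Set
$$U=\frac{\partial_r\Phi}{x\partial_x\Phi},\qquad H=\frac{\Phi_h}{x\partial_x\Phi},$$
and consider the linear map from $E$ to $\mathbb R^{W+1}$ given by
$$\rho\mapsto\Big(\sum_i\rho_iU(r_i,x_i)\mathbf b_i,\ \sum_i\rho_iH(r_i,x_i)\Big),\tag{7}$$
with $r_i=r_i(a)$ and $x_i=x_i(v)$. We claim that it is not onto at any $(a,v)$ where the denominators are nonzero.

Suppose that (J) holds at $(a,v)$ and that the first component vanishes at $\rho$. Put $\mu_i=\rho_i/(x\partial_x\Phi)(r_i,x_i)$. The vector $(-\sum_i\mu_i\nabla_\phi Y_i,\ \mu)$ is orthogonal to variations in $\phi$ by construction. It is orthogonal to variations in $a$ by the choice of $\rho$, and to variations in $v$ because $\rho\in E$. By (J), it is a combination of the $\nabla G_j$.

Pairing this vector with $(h,0)$ and using Step 1 gives $\sum_i\mu_i\Phi_h(r_i,x_i)=0$. So the second component of (7) also vanishes at $\rho$. This proves the claim almost everywhere, and continuity of the minors extends it.

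*Step 3: $H$ is constant.* By (1), for $r\ne0$ and $x\to0$,
$$U(r,x)\to1/r,\qquad H(r,x)=\sum_{j\ge-1}H_j(r)x^j,$$
with rational coefficients $H_j$. We have $H_{-1}=h_L/(c_{\phi_0}r)$. If $h_L=0$, then $H_0=c_h/c_{\phi_0}$ is a constant.

Let $v=\xi\omega$ with $\xi\to\infty$, where $\omega_i=\sin\pi t_i$ if $W=1$, and $\omega_i=\sin\pi t_i+\varepsilon\sin2\pi t_i$ if $W\ge2$. Then $\omega\in E^\perp$. In the second case we choose $\varepsilon>0$ small, so that the $\omega_i$ are positive and distinct. The first component of (7) tends to $\mathcal J_a$.

Suppose that $H$ is not constant. Let $j$ be the least index with $H_j\not\equiv0$. If this index is $0$ and $\sum_i\rho_i$ vanishes on $E$, the constant $H_0$ contributes nothing to (7), and we take the next such index instead. We show that the second component, suitably rescaled, tends to $\chi(a)\ell(\rho)$. Here $\chi$ is a nonzero rational function, and $\ell$ is a nonzero linear form on $E$ that does not depend on $a$.

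- If $j=0$, take $\chi=H_0$ and $\ell(\rho)=\sum_i\rho_i$.
- If $j\ne0$ and $W\ge2$, let $i$ minimize $j\omega_i$ among the coordinates that do not vanish identically on $E$. Multiplying by $e^{\xi j\omega_i}$ gives $\ell(\rho)=\rho_i$ and $\chi(a)=H_j(r_i(a))e^{-jr_i(0)}$.
- If $j\ne0$ and $W=1$, the minimum is attained at a pair $i$ and $i'=L-i$. The same rescaling gives $\ell(\rho)=\rho_i$ and
$$\chi(a)=H_j(r_i(a))e^{-jr_i(0)}-H_j(r_{i'}(a))e^{-jr_{i'}(0)}.$$
The difference $r_i(a)-r_{i'}(a)$ is a nonzero constant. As $a\to\infty$, the ratio of the two terms therefore tends to $e^{-j(r_i(0)-r_{i'}(0))}\ne1$, so $\chi\not\equiv0$.

By Lemma 2(b), the limiting map $(\mathcal J_a,\chi(a)\ell)$ is onto for almost every $a$. Hence (7) is onto for large $\xi$, which contradicts Step 2.

*Step 4: conclusion.* We now have $\Phi_h=H\,x\partial_x\Phi$ with $H$ constant. Comparing coefficients of $r$ gives $B_h=H\,xB'_{\phi_0}$. Property (P) forces $H=0$, so $\Phi_h\equiv0$ and $h=0$. ∎

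#### A.3.2 The estimator

Fix $\phi_0$ as in Lemma 5. Define the $\mathbb R^L$-valued polynomials
$$\Gamma(\theta,y)=\sum_jG_j(\theta,y)\,\nabla_\phi G_j(\phi_0,y),\qquad\Gamma^\sharp=\exp\Big(-\frac{\tau^2}{2p}\Delta_y\Big)\Gamma,$$
where now $\theta\in\mathbb R^L$. The exponential is a finite sum, and it inverts Gaussian smoothing:
$$\mathbb E[\Gamma^\sharp(\theta,\bar y^s)\mid a^s]=\Gamma(\theta,F_\phi(a^s)).$$
Let $\hat\Psi(\theta)=S^{-1}\sum_s\Gamma^\sharp(\theta,\bar y^s)$, and let $\hat\phi$ be a measurable minimizer of $\|\hat\Psi\|$ over the ball $\mathcal U$ chosen below.

When $\theta=\phi=\phi_0$, the Jacobian of $\mathbb E\hat\Psi$ is
$$\Sigma_{\mathcal P}=\int\sum_j\big(\nabla_\phi G_j\,\nabla_\phi G_j^\top\big)(\phi_0,F_{\phi_0}(a))\,d\mathcal P(a).$$
By Lemma 5 and **H1**, $\Sigma_{\mathcal P}\succeq3c_0I$ for some $c_0>0$ independent of $\mathcal P$. Since $\Theta$ is compact, we can choose $\mathcal U$ so that this Jacobian stays within $c_0$ of $\Sigma_{\mathcal P}$, in operator norm, for all $\theta,\phi\in\mathcal U$ and all $\mathcal P$.

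The coefficients of the polynomial $\hat\Psi$ have variance at most $C/S$, uniformly in $p\ge1$. With probability at least $1-C/S$, the Jacobian of $\hat\Psi$ is thus within $2c_0$ of $\Sigma_{\mathcal P}$ throughout $\mathcal U$. On this event,
$$c_0\|\hat\phi-\phi\|\le\|\hat\Psi(\hat\phi)-\hat\Psi(\phi)\|\le2\|\hat\Psi(\phi)\|.$$

Given $a^s$, the vector $\Gamma^\sharp(\phi,\bar y^s)$ is a polynomial in $p^{-1/2}$ and a standard Gaussian vector, with bounded coefficients. Its mean and its term of order $p^0$ both equal $\Gamma(\phi,F_\phi(a^s))=0$. Hence $\mathbb E\|\hat\Psi(\phi)\|^2\le C/(Sp)$, and Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Proposition 1

Let $\phi_0$ be regular. Set $u(a)=(\psi_a(t_i))_{i\in[n]}$, and let $d\le M<n$ be the maximal rank of its differential $du$. Almost every $a_0$ in the interior of $\Theta$ has three properties:

- the rank of $du(a_0)$ is $d$;
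- $\tilde\phi_0'(u_i(a_0))\ne0$ for all $i$;
- some last-layer direction $\mathbf e$ gives $r(a_0+\xi\mathbf e)=r(a_0)+\xi\omega$ with positive, distinct $\omega_i$.

The first two follow from analyticity. The third follows from the independence of the $f_i$ in Lemma 3 if $D\ge2$, and from the choice of $\omega$ in Lemma 5 if $D=1$ and $W\ge2$.

By the constant rank theorem, there are a small ball $\mathcal B$ around $a_0$ and an analytic map $V$ such that $V\circ u=0$ and $\ker dV=\operatorname{range}du$ along $u(\mathcal B)$. For atoms $\phi^1,\phi^2$ near $\phi_0$, use the local inverses of $\tilde\phi^2$ near each $u_i(a_0)$ to define
$$\Xi_{\phi^1,\phi^2}(a)=V\Big(\big((\tilde\phi^2)^{-1}\circ\tilde\phi^1(u_i(a))\big)_{i\in[n]}\Big).$$
This vanishes when $\phi^1=\phi^2$. Its derivative in $\phi^1$ at $(\phi_0,\phi_0)$, in direction $h$, is $dV\,(\chi(u_i(a)))_i$, where $\chi=\tilde h/\tilde\phi_0'$. We show that this derivative vanishes on $\mathcal B$ only if $h=0$.

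If it vanishes, then $(\chi(u_i))_i$ lies in the range of $du$. Take a $d\times d$ minor of $du$ that is nonzero at $a_0$, and border it with this column and one more row. Along $a_0+\xi\mathbf e$, the entries of $du$ are affine in $\xi$. Expanding the bordered determinant gives
$$\sum_iQ_i(\xi)\,\chi(u_i(a_0+\xi\mathbf e))=0,\tag{8}$$
with polynomials $Q_i$ that are not all zero. By meromorphic continuation, (8) holds for large real $\xi$.

In the variables $(r,x)$, we have
$$\chi=\frac{\Phi_h}{\kappa(\partial_r-x\partial_x)\Phi_{\phi_0}}=\sum_{j\ge-1}\chi_j(r)x^j,$$
with rational $\chi_j$. By (1), this expansion is uniform for large $r$ and small $x$.

If $\chi_{-1}\not\equiv0$, the term of (8) with $Q_i\not\equiv0$ and largest $\omega_i$ dominates, which is impossible. The terms with $j=0$ then sum to an exponentially small rational function of $\xi$, so they cancel. If some $\chi_j$ with $j\ge1$ is nonzero, the least such $j$ and the smallest $\omega_i$ with $Q_i\not\equiv0$ again give a dominant term. Therefore
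$$\Phi_h=\kappa\chi_0(r)(\partial_r-x\partial_x)\Phi_{\phi_0}.$$
Property (P), applied at a generic $r$, forces $\chi_0\equiv0$. Hence $h=0$.

The derivative is thus injective from $\mathbb R^L$ into $L^2(\mathcal B)$. By continuity, $\|\Xi_{\phi^1,\phi^2}\|_{L^2(\mathcal B)}\ge c\|\phi^1-\phi^2\|$ on a small ball $\mathcal U$.

Finally, suppose that $(\phi^1,\mathcal P^1)$ and $(\phi^2,\mathcal P^2)$ give the same law of $y^1[1]$. Gaussian convolution is injective, so the clean signals have the same law. Then $F_{\phi^1}(a)\in F_{\phi^2}(\mathcal B)$ for almost every $a\in\mathcal B$. It follows that $\Xi_{\phi^1,\phi^2}=0$, and so $\phi^1=\phi^2$. ∎
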